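\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the No-go Theorem\\ for Reverse Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel obeys a reverse data processing inequality if it retains a
fixed positive fraction of the relative entropy between any two inputs. Belzig,
Gao, Smith and Wu proved that, among finite-dimensional channels whose output
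dimension is at most the input dimension, only the unitary ones have this
property. We give a short elementary proof of their theorem. It uses the
continuity of the matrix logarithm and the fact that finitely many proper
subspaces cannot cover a complex vector space, and it needs no classification of
purity-preserving channels. As a separate application, we combine the test states
from the proof with Frenkel's integral formula to express the optimal fraction,
for any finite output dimension, as an infimum over a single pure state.
\end{abstract}

\tableofcontents

\section{Introduction}

Noise makes quantum states harder to tell apart. A standard way to measure this
effect is through the relative entropy
\[
 D(\rho\|\sigma)=
 \begin{cases}
  \tr\big(\rho(\log\rho-\log\sigma)\big) & \text{if } \supp\rho\subseteq\supp\sigma,\\
  \infty & \text{otherwise},
 \end{cases}
\]
which satisfies the data processing inequality (DPI)
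$D(\mc N(\rho)\|\mc N(\sigma))\le D(\rho\|\sigma)$ for every quantum channel
$\mc N$ \cite{Lindblad}. The fraction of relative entropy that is guaranteed to
survive the channel is its \emph{expansion coefficient} \cite{RISB,LS,Hirche},
\begin{equation}\label{eq:def}
 \check\eta_{\mc N}:=\inf_{\rho\ne\sigma,\ \supp\rho\subseteq\supp\sigma}
 \frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\rho\|\sigma)}\in[0,1].
\end{equation}
One says that $\mc N$ obeys a \emph{reverse DPI} when $\check\eta_{\mc N}>0$.
Throughout, the input and output dimensions $d_A$ and $d_B$ are finite, and
$d_A\ge2$ so that distinct input states exist.

Positivity of $\check\eta_{\mc N}$ appears in \cite{RISB} as a condition for fast
convergence of a quantum Blahut--Arimoto algorithm. It already fails for qubit
depolarizing and dephasing noise \cite[Example 3.1]{LS}; see also
\cite[Section IV.C]{Hirche}. The main theorem of Belzig, Gao, Smith and Wu
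\cite[Theorem 3.1]{BGSW} shows how general this failure is.

\begin{theorem}[cf.\ Theorem \ref{thm:nogo}]\label{thm:intro1}
Let $\mc N$ be a quantum channel with $d_A\ge d_B$. Then $\check\eta_{\mc N}=1$
if $\mc N$ is unitary, and $\check\eta_{\mc N}=0$ if it is not.
\end{theorem}

The proof in \cite{BGSW} has three stages. First, the channels that send pure
states to pure states are classified, a result going back to Davies
\cite{Davies}. For every other channel, a pigeonhole argument on a chain of
output supports then yields two orthogonal inputs whose outputs have nested
supports. Finally, the relative entropies are differentiated along the segment
joining these inputs, and L'H\^opital's rule is applied. Iyer, Wu, Belzig and
Smith \cite{IWBS} extended the theorem to monotone $f$-divergences with operator
convex $f$, taking over the first two stages as their Lemmas 3.1 and 3.2. We know
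of no earlier proof that proceeds differently.

Our purpose is to give a simpler proof. We keep the observation of \cite{BGSW}
that nested output supports of orthogonal inputs obstruct a reverse DPI. Instead
of constructing one such pair, we test \emph{every} pure state against its whole
orthogonal complement. A reverse DPI then forces the ranges of the adjoint Kraus
operators to cover the input space. So one Kraus operator is invertible, and the
same test shows that the others are multiples of it. We also arrange for the
input relative entropy to diverge, so that nothing has to be differentiated.

The test states in this argument turn out to be optimal for every channel. This
gives a formula which remains valid when $d_A<d_B$, and which we have not seen in
the literature.

\begin{theorem}[cf.\ Theorem \ref{thm:formula}]\label{thm:intro2}
For a quantum channel $\mc N$ with any finite output dimension,
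\[
 \check\eta_{\mc N}=\inf_{P}\tr\big(\Pi_{I-P}\,\mc N(P)\big),
\]
where $P$ ranges over pure input states and $\Pi_{I-P}$ is the orthogonal
projection onto $\ker\mc N(I-P)$.
\end{theorem}

In summary, the paper makes two contributions:
\begin{enumerate}
 \item \textbf{An elementary proof of the no-go theorem.} We derive
 Theorem~\ref{thm:intro1} from the Kraus representation and basic linear algebra.
 The classification, the chain of supports and the derivatives are all dispensed
 with.
 \item \textbf{An exact expansion coefficient.} Theorem~\ref{thm:intro2} is a
 by-product. It uses Frenkel's integral formula \cite{Frenkel} and plays no part
 in the proof of Theorem~\ref{thm:intro1}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:nogo} contains the
complete proof of the no-go theorem. Section~\ref{sec:formula} derives the exact
formula, and Section~\ref{sec:conclusion} lists two open problems.

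\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and Kraus operators}

Let $\mc H_A$ and $\mc H_B$ be complex Hilbert spaces of dimensions $d_A$ and
$d_B$, and let $\mb B(\mc H)$ denote the linear operators on $\mc H$. A state is
a positive semidefinite operator of trace one. It is pure if it equals
$|\psi\rangle\langle\psi|$ for a unit vector $\psi$. The support of a positive
semidefinite operator is the orthogonal complement of its kernel. Logarithms are
natural and are taken on the support.

A quantum channel $\mc N:\mb B(\mc H_A)\to\mb B(\mc H_B)$ is a completely
positive trace-preserving map. Equivalently, it has a \emph{Kraus representation}
\begin{equation}\label{eq:kraus}
 \mc N(X)=\sum_{i=1}^m K_iXK_i^\dagger,\qquad \sum_{i=1}^mK_i^\dagger K_i=I,
\end{equation}
with finitely many operators $K_i:\mc H_A\to\mc H_B$. Any such representation
will do below.

\subsection{Finite unions of subspaces}

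We use the following familiar \emph{covering principle}: if $\mc H_A$ is the
union of finitely many linear subspaces, then one of them equals $\mc H_A$. It
holds because a proper subspace has Lebesgue measure zero.

\section{A short proof of the impossibility of reverse data processing}
\label{sec:nogo}

This section proves the theorem of Belzig, Gao, Smith and Wu in full.

\begin{theorem}[{\cite[Theorem 3.1]{BGSW}}]\label{thm:nogo}
If $\mc N:\mb B(\mc H_A)\to\mb B(\mc H_B)$ is a quantum channel and
$d_A\ge d_B$, then
\[
 \check\eta_{\mc N}=
 \begin{cases}
  1 & \text{if $d_A=d_B$ and $\mc N(\cdot)=U(\cdot)U^\dagger$ with $U$ unitary},\\
  0 & \text{otherwise}.
 \end{cases}
\]
\end{theorem}

The assumption on the dimensions enters only through the next lemma.

\begin{lemma}\label{lem:cover}
Let $d_A\ge d_B$, and let $T_1,\dots,T_m:\mc H_B\to\mc H_A$ be linear maps.
Suppose that for every unit vector $\psi\in\mc H_A$ there is a vector
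$\varphi\in\mc H_B$ with
\begin{equation}\label{eq:line}
 \spn\{T_1\varphi,\dots,T_m\varphi\}=\mb C\psi .
\end{equation}
Then one of the $T_i$ is invertible, and the others are scalar multiples of it.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
By \eqref{eq:line}, the ranges of the $T_i$ cover $\mc H_A$. Hence one of these
maps, say $T_1$, is onto, and it is invertible because $d_A\ge d_B$. In
\eqref{eq:line} we have $\varphi\ne0$, so $T_1\varphi$ is a non-zero multiple of
$\psi$, and therefore $T_iT_1^{-1}\psi\in\mb C\psi$. Thus, for each $i$, the
eigenspaces of $T_iT_1^{-1}$ cover $\mc H_A$. One of them is the whole space, so
$T_iT_1^{-1}$ is a scalar.
\end{proof}

It remains to see that a reverse DPI implies \eqref{eq:line} for
$T_i=K_i^\dagger$.

\begin{proof}[Proof of Theorem \ref{thm:nogo}]
A unitary channel preserves relative entropy, so its coefficient is $1$. We
assume $\check\eta_{\mc N}>0$ and show that $\mc N$ is unitary. For a unit vector
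$\psi\in\mc H_A$ and $0<\varepsilon<1$, put
\begin{equation}\label{eq:test}
 P=|\psi\rangle\langle\psi|,\qquad \tau=\frac{I-P}{d_A-1},\qquad
 \sigma_\varepsilon=\varepsilon P+(1-\varepsilon)\tau .
\end{equation}
Then
\begin{equation}\label{eq:blowup}
 D(\mc N(P)\|\mc N(\sigma_\varepsilon))
 \ge\check\eta_{\mc N}\,D(P\|\sigma_\varepsilon)
 =\check\eta_{\mc N}\log\frac1\varepsilon\longrightarrow\infty
 \qquad(\varepsilon\to0).
\end{equation}
It follows that $\supp\mc N(P)\not\subseteq\supp\mc N(\tau)$. Otherwise every
$\mc N(\sigma_\varepsilon)$ would have the same support as the limit
$\mc N(\tau)$, and by continuity of the logarithm on that support, the left side
of \eqref{eq:blowup} would tend to $D(\mc N(P)\|\mc N(\tau))<\infty$.

We can therefore choose $\varphi\in\ker\mc N(I-P)$ with
$\varphi\notin\ker\mc N(P)$. By \eqref{eq:kraus},
\[
 \sum_i\|(I-P)K_i^\dagger\varphi\|^2=\langle\varphi|\mc N(I-P)|\varphi\rangle=0,
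 \qquad
 \sum_i\|PK_i^\dagger\varphi\|^2=\langle\varphi|\mc N(P)|\varphi\rangle>0 .
\]
So the vectors $K_i^\dagger\varphi$ lie in $\mb C\psi$ and are not all zero,
which is \eqref{eq:line}. As $\psi$ was arbitrary, Lemma~\ref{lem:cover} gives
$K_i=c_iK$ with $c_i\in\mb C$ and $K$ invertible. In particular $d_A=d_B$. With
$U=(\sum_i|c_i|^2)^{1/2}K$, the two identities in \eqref{eq:kraus} read
$\mc N(X)=UXU^\dagger$ and $U^\dagger U=I$.
\end{proof}

\begin{remark}
Mixtures of a normalized projection $\tau$ and an orthogonal pure state, as in
\eqref{eq:test}, are taken from \cite{BGSW}. There they are compared with $\tau$,
so that both relative entropies tend to zero and their rates must be computed.
Here they are compared with $P$. The last step of Lemma~\ref{lem:cover} is the
classical fact that an operator preserving every line is a scalar. A variant of
it also occurs within the classification proof in \cite{BGSW}; see \cite{BS} for
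the general theory of locally linearly dependent operators.
\end{remark}

\begin{remark}
The proof explains why the test state need not be chosen with care. Let $\mc N$
be non-unitary with $d_A\ge d_B$, and let $T_i=K_i^\dagger$. The vectors $\psi$
for which \eqref{eq:line} has a solution lie in finitely many proper subspaces.
These are the ranges of the $T_i$ if no $T_i$ is onto, and the eigenspaces of a
non-scalar $T_iT_1^{-1}$ if $T_1$ is onto. For every other $\psi$, hence for
almost every $\psi$, the output relative entropy
$D(\mc N(P)\|\mc N(\sigma_\varepsilon))$ has a finite limit as $\varepsilon\to0$,
while $D(P\|\sigma_\varepsilon)$ diverges.
\end{remark}

\section{Application: a formula for the expansion coefficient}\label{sec:formula}

We now drop the assumption $d_A\ge d_B$. For a positive semidefinite operator $Y$
on $\mc H_A$, let $\Pi_Y$ be the orthogonal projection onto $\ker\mc N(Y)$. For
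pure states $P$ on $\mc H_A$, define
\[
 q(P):=\tr\big(\Pi_{I-P}\,\mc N(P)\big),\qquad q_{\mc N}:=\inf_Pq(P).
\]
In the language of unambiguous discrimination \cite{RST}, $q(P)$ is the largest
probability of accepting the input $P$ with an output test that never accepts an
input orthogonal to $P$.

\begin{theorem}\label{thm:formula}
Every quantum channel $\mc N:\mb B(\mc H_A)\to\mb B(\mc H_B)$ with
$2\le d_A<\infty$ and $d_B<\infty$ satisfies $\check\eta_{\mc N}=q_{\mc N}$.
\end{theorem}

Write $X=X_+-X_-$ for the decomposition of a Hermitian operator into its positive
and negative parts. Frenkel's formula \cite[Theorem 6]{Frenkel}, in the form of
\cite[Corollary 2.3]{HT}, says that any two finite-dimensional states satisfy
\begin{equation}\label{eq:frenkel}
 D(\rho\|\sigma)=\int_1^\infty
 \left(\frac{\tr(\rho-s\sigma)_+}{s}+\frac{\tr(\sigma-s\rho)_+}{s^2}\right)ds .
\end{equation}
Hirche and Tomamichel \cite[Lemma 4.1]{HT} bound contraction coefficients by
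estimating this integrand from above. We follow their method with an estimate
from below.

\begin{lemma}\label{lem:positive}
For every Hermitian operator $X$ on $\mc H_A$, we have
$\tr\big(\mc N(X)_+\big)\ge q_{\mc N}\tr(X_+)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
Take a spectral decomposition $X_+=\sum_j\lambda_jP_j$ with $\lambda_j>0$ and
$P_j$ pure. Since $X_-\le\|X\|(I-P_j)$, we have
$\ker\mc N(I-P_j)\subseteq\ker\mc N(X_-)$, that is, $\Pi_{I-P_j}\le\Pi_{X_-}$.
Using $\Pi_{X_-}\mc N(X_-)=0$, we get
\[
 \tr\big(\mc N(X)_+\big)\ge\tr\big(\Pi_{X_-}\mc N(X)\big)
 =\sum_j\lambda_j\tr\big(\Pi_{X_-}\mc N(P_j)\big)
 \ge\sum_j\lambda_j\,q(P_j)\ge q_{\mc N}\tr(X_+). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Apply Lemma~\ref{lem:positive} to $\rho-s\sigma$ and $\sigma-s\rho$, and
integrate as in \eqref{eq:frenkel}. This gives $\check\eta_{\mc N}\ge q_{\mc N}$.

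For the opposite inequality, note that all outputs are supported in
$\supp\mc N(I)$. Replacing $\mc H_B$ by this subspace changes neither
$\check\eta_{\mc N}$ nor $q_{\mc N}$, so we may assume $\mc N(I)>0$. Take $P$,
$\tau$ and $\sigma_\varepsilon$ as in \eqref{eq:test}, and write $\Pi=\Pi_{I-P}$.
Since $P+\tau\ge I/(d_A-1)$, and $I-\Pi$ projects onto $\supp\mc N(\tau)$, there
is $c>0$ such that
\[
 \mc N(P+\tau)\ge cI,\qquad \mc N(\tau)\ge c(I-\Pi).
\]
For $0<\varepsilon\le\frac12$ it follows that
\[
 \mc N(\sigma_\varepsilon)=\varepsilon\,\mc N(P+\tau)+(1-2\varepsilon)\,\mc N(\tau)
 \ge c\big(\varepsilon\Pi+(1-\varepsilon)(I-\Pi)\big).
\]
The entropy of $\mc N(P)$ is non-negative and the logarithm is operator monotone,
so
\[
 D(\mc N(P)\|\mc N(\sigma_\varepsilon))
 \le-\tr\big(\mc N(P)\log\mc N(\sigma_\varepsilon)\big)
 \le q(P)\log\frac1\varepsilon+\log\frac2c .
\]
Dividing by $D(P\|\sigma_\varepsilon)=\log(1/\varepsilon)$ and letting
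$\varepsilon\to0$ gives $\check\eta_{\mc N}\le q(P)$ for every $P$.
\end{proof}

\begin{example}
Let $d\ge2$, and let $S$ be the projection onto the symmetric subspace $\mc H_B$
of $\mb C^d\otimes\mb C^d$. The optimal $1\to2$ cloning channel \cite{Werner} is
\[
 \mc N(\rho)=\frac{2}{d+1}\,S(\rho\otimes I)S .
\]
For $P=|\psi\rangle\langle\psi|$, the kernel of $\mc N(I-P)$ in $\mc H_B$
consists of the symmetric vectors in $\psi\otimes\mb C^d$, which are the
multiples of $\psi\otimes\psi$. Hence $q(P)=2/(d+1)$ for every $P$, and
$\check\eta_{\mc N}=2/(d+1)$.
\end{example}

\section{Conclusion and Open Problems}\label{sec:conclusion}

A reverse DPI requires that each pure input can be told apart from its orthogonal
complement, without error and with positive probability, by a test on the output.
When $d_A\ge d_B$, two uses of the covering principle show that only unitary
channels allow this. For any finite output dimension, the worst-case success
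probability is exactly the expansion coefficient. We close with two questions.

\medskip
\textbf{Pairs of channels.} The paper \cite{BGSW} also introduces relative
expansion coefficients of two channels and uses them to construct less noisy
channels that are not degradable. We have not revisited those results. Han and Li
\cite{HL} have since computed the relative coefficients of qubit amplitude damping
channels. For which pairs of channels does a reduction to a single pure state, as
in Theorem~\ref{thm:formula}, hold?

\medskip
\textbf{Computation.} For a given $P$, evaluating $q(P)$ only requires finding a
kernel. However, the dimension of that kernel can jump as $P$ varies. What is the
complexity of computing $q_{\mc N}$, or of deciding whether it is positive, when
$d_A<d_B$?

\end{document}
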